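\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\M}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Del}{\mathrm{Del}}
\newcommand{\Ins}{\mathrm{Ins}}
\newcommand{\Max}{\mathrm{Max}}

\title{Bandit Submodular Maximization with Prescribed Play Sizes:\\
The Exact Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

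\begin{document}
\maketitle

\begin{abstract}
Wan and Zhang obtained sublinear $(1-1/e)$-regret for adversarial bandit
submodular maximization over any matroid. Their learner explores with
independent sets of all sizes. We determine how far this requirement can be
relaxed. If the matroid has rank $k$ and each play must have one of the sizes
$s_1<\dots<s_m$, then, with $s_0=0$, the approximation threshold is
\[
1-\prod_{l=1}^m\Bigl(1+\frac{s_l-s_{l-1}}{k}\Bigr)^{-1}.
\]
This factor is attainable on every matroid. On every matroid with enough
disjoint bases, exceeding it by a constant forces linear regret for
exponentially many rounds.

Unless size $k$ is permitted and size $k-1$ is not, we attain the threshold in
polynomial time with regret $\widetilde O(n^{1/3}k^{2/3}T^{2/3})$. When only
bases may be played, we attain the threshold $1/2$ with $\sqrt T$ regret in
exponential time, and the factor $3/7$ in polynomial time.
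\end{abstract}

\tableofcontents

\section{Introduction}

Many repeated selection problems fix how many items must be chosen. A
network operator has to deploy a spanning tree, a page has a set number of
slots, and a newsletter may come only in a short and a long format. Matroids
describe such decisions, and monotone submodular functions describe rewards in
which the items overlap. The usual model, however, lets the decision maker
choose any independent set, however small.

Offline, this freedom costs nothing, since the output can be extended to a
base. It is nevertheless used heavily. Plain local search evaluates only bases
and guarantees the factor $1/2$ \citep{fnw}. Continuous greedy \citep{ccpv},
non-oblivious local search \citep{fw} and the Poisson base walk \citep{gkss}
reach $1-1/e$, and all three evaluate sets at every scale between the empty set
and a base.

With bandit feedback, a set can be evaluated only by playing it. \citet{wz}
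showed that dependent sets need never be played. Their polynomial-time learner
has $(1-1/e)$-regret $\widetilde O(n^{1/3}k^{2/3}T^{2/3})$ on every rank-$k$
matroid with $n$ elements. To explore, it keeps each element of a base with a
probability that ranges from $1/T$ to $1$. On a graph it therefore plays forests
of all sizes, which is not possible if the network must stay connected. This
leads to the following question.
\begin{quote}
\emph{Which play sizes does the factor $1-1/e$ require, and what is the best
factor when only some sizes are available?}
\end{quote}

\paragraph{Main result.}
A \emph{size list} is a nonempty set
$\Lambda=\{s_1<\dots<s_m\}\subseteq\{1,\dots,k\}$, fixed as part of the problem.
A \emph{$\Lambda$-learner} plays only independent sets whose size lies in
$\Lambda$. Its $\alpha$-regret $R_\alpha(T)$ is measured against the best base.
Put $s_0=0$ and
\begin{equation}\label{eq:alpha}
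d_l=s_l-s_{l-1},\qquad \delta_l=\frac{d_l}{k},\qquad
\alpha(\Lambda)=1-\prod_{l=1}^m\frac1{1+\delta_l}.
\end{equation}
We say that $k$ is \emph{isolated} in $\Lambda$ if $s_m=k$ and $d_m\ge2$. The
next statement summarizes Theorems~\ref{thm:lower}, \ref{thm:policy}
and~\ref{thm:efficient}.

\begin{theorem}\label{thm:main}
Let $\M$ be a rank-$k$ matroid on $n$ elements and let $\Lambda$ be a size list.
\begin{enumerate}
\item[(a)] Let $0<\eps\le1/3$ and suppose that $\M$ has at least $44/\eps$
disjoint bases. For every $T\le(\eps/8)2^{\eps k/4}$ and every
$\Lambda$-learner, some monotone submodular function, repeated in all rounds,
forces $R_{\alpha(\Lambda)+\eps}(T)\ge\eps T/4$.
\item[(b)] Some $\Lambda$-learner has
$R_{\alpha(\Lambda)}(T)=\widetilde O(n^{1/3}kT^{2/3})$. If $k$ is not isolated,
some oracle-polynomial $\Lambda$-learner has
$R_{\alpha(\Lambda)}(T)=\widetilde O(n^{1/3}k^{2/3}T^{2/3})$.
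\end{enumerate}
\end{theorem}

Part (a) makes no computational assumption. It covers cardinality constraints
with $n\gg k$, partition matroids with large parts, and spanning trees of
complete graphs. The table lists some values of the threshold.

\begin{center}
\begin{tabular}{ll}
\toprule
Permitted sizes & Threshold as $k\to\infty$\\
\midrule
$k$ only & $1/2$\\
$k/2$ and $k$ & $5/9$\\
the best list of $m$ sizes (equal spacing) & $1-(1+1/m)^{-m}$\\
all sizes from $\beta k$ to $k$ & $1-e^{\beta-1}/(1+\beta)$\\
all sizes & $1-1/e$\\
\bottomrule
\end{tabular}
\end{center}

Thus the exploration of \citet{wz} cannot omit any interval of sizes of length
$\Omega(k)$. A list whose threshold is within $\eps$ of $1-1/e$ has
$\Omega(1/\eps)$ sizes, and its smallest size is $O(\sqrt\eps\,k)$; see
Remark~\ref{rem:gaps}.

The most natural list in which $k$ is isolated is $\{k\}$. For it,
Theorems~\ref{thm:policy} and~\ref{thm:bases} give the following.

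\begin{theorem}\label{thm:main-bases}
On every matroid, a learner that plays only bases can achieve
$R_{1/2}(T)=\widetilde O(\sqrt{nk^3T})$. An oracle-polynomial learner that plays
only bases can achieve $R_{3/7}(T)=\widetilde O(n^{2/5}k^{6/5}T^{4/5})$.
\end{theorem}

We know of no earlier constant factor with such regret bounds for base-only
play on general matroids. One computational question remains open: we do not
know whether the threshold can be attained in polynomial time when $k$ is
isolated.

\subsection{Technical Overview}

\paragraph{Hiding a base on prescribed slices.}
Let $q(y)$ be the value still missing after $yk$ ordinary elements have been
chosen. In our hard instance, an element of the hidden optimum adds about
$q(y)/k$, while an ordinary element adds about $-q'(y)/k$. The optimum is
invisible at the sizes where $q'=-q$. Imposing this everywhere gives $q(1)=1/e$.
We impose it only near the permitted sizes. Across each gap, $q$ is linear,
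which is the slowest decay that convexity allows. A gap of length $\delta$ then
divides $q$ by $1+\delta$ instead of $e^\delta$.

\paragraph{A matching local inequality.}
For the algorithms we average the reward over the $s$-element subsets of a
base. Each permitted size gives one exchange inequality. Concavity in $s$ links
consecutive permitted sizes, and a weighted sum of the inequalities telescopes
to $\alpha(\Lambda)$.

\paragraph{Compression with interpolated offsets.}
Wan and Zhang replace exponentially many exchange policies by one fractional
base. To score an element $j$, they subtract the value of a set $R$ from that of
$R+j$. This uses two consecutive sizes. The subtracted term cannot simply be
dropped, because it depends on the deleted element, and many elements of the
comparator may be scored through the same deletion. We replace it by a linear
interpolation between two permitted sizes. The interpolation errs in the safe
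direction, and its error is already paid for in the local inequality.

\paragraph{Optimistic offsets for bases.}
When only bases can be played, there is nothing to interpolate. We then choose
the offsets by a linear program and score each element by its most favorable
exchange. This is valid for every comparator, but it overestimates the
learner's own elements. A large overestimate implies that the learner's bases
contain redundancy, which leaves slack elsewhere in the analysis. Balancing the
two effects gives $3/7$.

\subsection{Related Work}

\paragraph{Bandit submodular maximization.}
Sublinear $(1-1/e)$-regret was obtained for cardinality constraints by
\citet{sg}, and the rate $T^{2/3}$ for partition matroids by \citet{wan}. The
closest work is \citet{wz}. We use their balanced fractional exchanges, their
fair-coin estimator, and their idea of running \textsc{Exp4} \citep{auer} over
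exchange policies. Since then, \citet{nt} have obtained a square-root rate for
cardinality constraints, and \citet{qa} have extended the matroid result to
noisy feedback and to non-monotone rewards. In these models every independent
set may be played.

\paragraph{Local search.}
Our local inequality is a non-oblivious potential argument in the style of
\citet{fw}, with the potential supported on the permitted sizes. The expression
$1-(1+1/m)^{-m}$ also occurs in the offline algorithm of \citet{bf}, which splits
a solution into $m$ parts and evaluates unions of parts.

\paragraph{Feasible queries in continuous domains.}
For monotone DR-submodular maximization with queries inside a convex set,
\citet{pqa} obtain $1-1/e$ if the set contains the origin and $1/2$ in general.
A recent preprint studies the optimal factor in that model \citep{origin}. The
endpoint $1/2$ of our lower bound is a discrete form of this dependence on the
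origin, and we do not claim that phenomenon as new. Our contribution is the
threshold for every size list, together with learners for all matroids.

\paragraph{Value-oracle lower bounds.}
Hiding an optimum behind a function that appears to depend only on cardinality
goes back to \citet{nw}, and was developed into the symmetry-gap method by
\citet{von}. Our construction follows this method, but requires symmetry only
at the permitted sizes.

\subsection{Paper Organization}

Section~\ref{sec:prelim} collects the tools we use, and
Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:walk} derives
the local inequality, which Section~\ref{sec:alg} turns into learners that
attain the threshold. Section~\ref{sec:bases} gives the polynomial-time learner
for bases.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Submodular functions.}
Write $f(j\mid S)=f(S+j)-f(S)$, which is zero for $j\in S$. A \emph{reward} is a
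function $f:2^\U\to[0,1]$ with $f(\varnothing)=0$ and
$f(j\mid S)\ge f(j\mid S')\ge0$ whenever $S\subseteq S'$. For $0\le s\le|X|$, let
$\Phi_s(X)$ be the average of $f$ over the $s$-element subsets of $X$.

\begin{lemma}\label{lem:slice}
The sequence $s\mapsto\Phi_s(X)$ is concave. For $s<|X|$, the average of
$\Phi_s(X-i)$ over $i\in X$ equals $\Phi_s(X)$.
\end{lemma}

\begin{proof}
Let $u_1,u_2,\dots$ be a uniformly random ordering of $X$, and let
$X_s=\{u_1,\dots,u_s\}$. For $1\le s<|X|$,
\[
\Phi_s(X)-\Phi_{s-1}(X)=\E f(u_{s+1}\mid X_{s-1})
\ge\E f(u_{s+1}\mid X_s)=\Phi_{s+1}(X)-\Phi_s(X).
\]
For the second claim, a uniform $s$-subset of $X-i$ with $i$ uniform is a
uniform $s$-subset of $X$.
\end{proof}

\paragraph{Matroids.}
The matroid $\M$ has rank $k\ge1$, a ground set $\U$ of size $n\ge2$, and no
loops. Its family of bases is $\B$ and its base polytope is $P(\M)$. For
$A\in\B$, let $\cE(A)$ be the set of pairs $(i,j)\in A\times\U$ with
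$A-i+j\in\B$. This includes the pairs $(i,i)$, and every $j\in\U$ occurs in some
pair. We use three known facts.

\begin{lemma}[\citealp{bru}]
For all $A,O\in\B$ there is a bijection $h_{A,O}:A\to O$ with
$(i,h_{A,O}(i))\in\cE(A)$ for all $i\in A$.
\end{lemma}

We fix one such bijection for each pair of bases.

\begin{lemma}[{\citealp[Theorems 4.2 and 4.3]{wz}}]\label{lem:balanced}
Given $A\in\B$ and $x\in P(\M)$, one can compute in oracle-polynomial time a
nonnegative matrix $Q_A^x$ supported on $\cE(A)$ with $\sum_jQ_A^x(i,j)=1$ for
$i\in A$ and $\sum_iQ_A^x(i,j)=x_j$ for $j\in\U$.
\end{lemma}

\begin{lemma}[\citealp{cvz}]\label{lem:swap}
For every $x\in P(\M)$ there is a random base $O$ with
$\Prb(J\subseteq O)\le\prod_{j\in J}x_j$ for all $J\subseteq\U$.
\end{lemma}

\paragraph{Bandit protocol.}
Rewards $f_1,\dots,f_T$ are fixed in advance. In round $t$, a $\Lambda$-learner
picks an independent set $S_t$ with $|S_t|\in\Lambda$ and sees only $f_t(S_t)$.
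Its regret is
\[
R_\alpha(T)=\alpha\max_{O\in\B}\sum_{t=1}^Tf_t(O)-\E\sum_{t=1}^Tf_t(S_t).
\]
A learner is \emph{oracle-polynomial} if it uses a number of independence tests
and real-arithmetic operations polynomial in $n$ and $T$.

\paragraph{Mirror descent.}
We run entropic mirror descent on one of two sets $K$. The first is the simplex
over $\B$, with $x_1$ uniform. The second is $P(\M)$, with $x_1$ the average of
$n$ bases that together cover $\U$. Given a loss vector $L_t\ge0$, put
$\tilde x_j=x_{t,j}e^{-\eta L_{t,j}}$ and let $x_{t+1}$ minimize
$D(x,\tilde x)=\sum_j(x_j\ln(x_j/\tilde x_j)-x_j+\tilde x_j)$ over $x\in K$. On
$P(\M)$ this projection is oracle-polynomial \citep{sue}. All iterates are
positive, because $K$ contains a positive point and $a\ln a$ has slope $-\infty$
at zero. The following bound is standard.

\begin{lemma}\label{lem:omd}
In both cases, every $u\in K$ satisfies
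\[
\sum_t\ip{x_t-u}{L_t}\le\frac{k\ln n}{\eta}
+\frac\eta2\sum_t\sum_jx_{t,j}L_{t,j}^2 .
\]
\end{lemma}

\begin{proof}
The Pythagorean inequality for $D$ and the bound $e^{-a}\le1-a+a^2/2$ for
$a\ge0$ give
\[
D(u,x_{t+1})\le D(u,x_t)-\eta\ip{x_t-u}{L_t}
+\frac{\eta^2}{2}\sum_jx_{t,j}L_{t,j}^2 .
\]
Sum over $t$. On the simplex, $D(u,x_1)\le\ln|\B|\le k\ln n$. On $P(\M)$ the same
bound follows from $u_j/x_{1,j}\le n$ and $\sum_ju_j=\sum_jx_{1,j}=k$.
\end{proof}

\section{Hiding a Base on Prescribed Slices}\label{sec:lower}

This section proves Theorem~\ref{thm:main}(a). Fix an integer $1\le r\le k$ and
put
\[
\theta=\frac rk,\qquad \sigma_l=\frac{s_l}{k},\qquad
\theta_l=\min\{\delta_l,\theta\},\qquad a_l=\sigma_l-\theta_l .
\]
Define a continuous function $q$ by $q(0)=1$ and, successively for
$l=1,\dots,m$,
\[
q(y)=\frac{q(\sigma_{l-1})}{1+a_l-\sigma_{l-1}}\cdot
\begin{cases}
1+a_l-y,&\sigma_{l-1}\le y\le a_l,\\
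e^{a_l-y},&a_l\le y\le\sigma_l.
\end{cases}
\]
For $y\ge\sigma_m$, let $q(y)=q(\sigma_m)e^{\sigma_m-y}$.

\begin{lemma}\label{lem:q}
The function $q$ is positive, decreasing and convex. Moreover:
\begin{enumerate}
\item[(i)] $q(\sigma_l-x)=e^xq(\sigma_l)$ for $1\le l\le m$ and
$0\le x\le\min\{\theta,\sigma_l\}$;
\item[(ii)] $1-q(\sigma_m)\le\alpha(\Lambda)+\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each piece is positive, decreasing and convex, and each linear piece is tangent
to the exponential piece that follows it. At $\sigma_l$ the left derivative is
$-q(\sigma_l)$ and the right derivative is at least $-q(\sigma_l)$. Hence $q$ is
convex.

If $y$ is interior to a linear piece, then $\sigma_{p-1}<y<\sigma_p-\theta$ for
some $p$, so $[y,y+\theta]$ contains no $\sigma_l$. The interval
$[\sigma_l-x,\sigma_l]$ is therefore covered by exponential pieces. The
continuous function $e^yq(y)$ is constant on each of them, which proves (i).

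For (ii), concavity of the logarithm gives
\[
\ln\frac{q(\sigma_{l-1})}{q(\sigma_l)}
=\theta_l+\ln(1+\delta_l-\theta_l)
\le\theta_l+\ln(1+\delta_l)-\frac{\theta_l}{1+\delta_l}
\le\ln(1+\delta_l)+\theta\delta_l .
\]
Since $\sum_l\delta_l\le1$, we get
$q(\sigma_m)\ge e^{-\theta}(1-\alpha(\Lambda))\ge1-\alpha(\Lambda)-\theta$.
\end{proof}

Let $\xi(x)=e^{-x}$ on $[0,\theta]$ and $\xi(x)=e^{-\theta}(1+\theta-x)$ on
$[\theta,1]$. This function is also positive, decreasing and convex. For a base
$O$, define
\begin{equation}\label{eq:hard}
f_O(S)=1-\xi\Bigl(\frac{|S\cap O|}{k}\Bigr)\,
q\Bigl(\frac{|S\setminus O|}{k}\Bigr).
\end{equation}

\begin{lemma}\label{lem:hard}
The function $f_O$ is a reward and $f_O(O)\ge1-\theta$. If $|S|\in\Lambda$ and
$|S\cap O|\le r$, then $f_O(S)=1-q(|S|/k)$.
\end{lemma}

\begin{proof}
Clearly $f_O(\varnothing)=0$ and $0\le f_O\le1$. Put $x=|S\cap O|/k$ and
$y=|S\setminus O|/k$. For $j\notin S$,
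\[
f_O(j\mid S)=
\begin{cases}
\bigl(\xi(x)-\xi(x+1/k)\bigr)\,q(y),&j\in O,\\
\xi(x)\,\bigl(q(y)-q(y+1/k)\bigr),&j\notin O.
\end{cases}
\]
Every factor is nonnegative and nonincreasing in its argument, so $f_O$ is
monotone and submodular. Next, $f_O(O)=1-\theta e^{-\theta}$. Finally, if
$x+y=\sigma_l$ and $x\le\theta$, then Lemma~\ref{lem:q}(i) gives
$\xi(x)q(y)=q(\sigma_l)$.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose that $\M$ has $\nu$ disjoint bases. For every $\Lambda$-learner, every
$T$ and every integer $1\le r\le k$, there is a base $O$ such that the sequence
$f_t=f_O$ satisfies, for all $\alpha\in[0,1]$,
\[
\frac{R_\alpha(T)}{T}\ge\alpha-\alpha(\Lambda)-\frac{2r}{k}
-T\Bigl(\frac{ek}{r\nu}\Bigr)^r .
\]
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:swap} to the average of the $\nu$ disjoint bases, and draw
$O$ independently of the learner's randomness. For a fixed set $S$ with
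$|S|\le k$,
\[
\Prb(|S\cap O|>r)\le\binom kr\nu^{-r}\le\Bigl(\frac{ek}{r\nu}\Bigr)^r=:p .
\]
Run the learner with the answer $1-q(|S|/k)$ to each play $S$. The resulting
plays $S_1^0,\dots,S_T^0$ are independent of $O$. With probability at least
$1-Tp$, each of them meets $O$ in at most $r$ elements.

On this event, Lemma~\ref{lem:hard} and induction on $t$ show that the run
against $f_O$ with the same randomness makes the same plays. Each play then
earns at most $1-q(\sigma_m)\le\alpha(\Lambda)+\theta$. Hence, for some $O$, the
expected total reward is at most $T(\alpha(\Lambda)+\theta+Tp)$. The benchmark
is at least $\alpha(1-\theta)T\ge(\alpha-\theta)T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The range of $T$ is empty unless $\eps k\ge4$. Take
$r=\lfloor\eps k/4\rfloor\ge\eps k/8$. Then $2r/k\le\eps/2$ and
$ek/(r\nu)\le8e/44<1/2$. Also $T2^{-r}\le\eps/4$. Apply
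Theorem~\ref{thm:lower} with $\alpha=\alpha(\Lambda)+\eps$, which is at most one
because $\alpha(\Lambda)\le1-1/e$.
\end{proof}

\begin{remark}
For polynomial horizons the threshold is accurate to $O(1/k)$. If $\nu\ge k^2$
and $T\le k^c$ for a fixed integer $c\ge1$, then $r=c+2$ makes the last two terms
in Theorem~\ref{thm:lower} of order $1/k$. An error of this order cannot be
removed: the full list has $\alpha(\Lambda)=1-(1+1/k)^{-k}$, while \citet{wz}
attain $1-1/e$.
\end{remark}

\begin{remark}\label{rem:gaps}
Put $\delta_{m+1}=1-s_m/k$. Since $\delta-\ln(1+\delta)\ge\delta^2/4$ on $[0,1]$,
\[
1-\frac1e-\alpha(\Lambda)
=\frac1e\Bigl[\exp\Bigl(\delta_{m+1}
+\sum_{l=1}^m\bigl(\delta_l-\ln(1+\delta_l)\bigr)\Bigr)-1\Bigr]
\ge\frac1{4e}\sum_{l=1}^{m+1}\delta_l^2 .
\]
If the left side is at most $\eps$, then every $\delta_l$ is at most
$\sqrt{4e\eps}$, and Cauchy--Schwarz gives $m+1\ge1/(4e\eps)$.
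\end{remark}

\section{Base Walks on Cardinality Slices}\label{sec:walk}

We now develop the two ingredients common to our learners: a near-stationarity
property of exchange walks, and a local inequality with coefficient
$\alpha=\alpha(\Lambda)$. Fix a reward $f$. For $A\in\B$, $(i,j)\in\cE(A)$ and
$1\le s\le k$, define
\[
V_s(A;i,j)=\E f(R+j),\qquad
R\text{ a uniform $(s-1)$-subset of }A-i .
\]
The set $R+j$ is independent and has exactly $s$ elements.

\paragraph{Randomly stopped walk.}
An \emph{exchange rule} assigns to each base $A$ a distribution on $\cE(A)$ under
which $i$ is uniform on $A$. One step of the walk draws $(i,j)$ and moves to
$A-i+j$. Let $N=k^2T$. To \emph{sample a triple} from a rule, start at a fixed
base and take a number of steps that is uniform on $\{0,\dots,N-1\}$. Call the
resulting base $A$, draw one more exchange $(i,j)$ at $A$, and return $(A,i,j)$.
This makes no value query.

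\begin{lemma}\label{lem:walk}
For every exchange rule and $1\le s\le k$, a sampled triple satisfies
\[
k\,\bigl|\E[V_s(A;i,j)-\Phi_s(A)]\bigr|\le\frac1T .
\]
\end{lemma}

\begin{proof}
A uniform $s$-subset of $A-i+j$ contains $j$ with probability $s/k$. Thus
\[
\Phi_s(A-i+j)=\frac skV_s(A;i,j)+\Bigl(1-\frac sk\Bigr)\Phi_s(A-i),
\]
where the last term is absent if $s=k$. Since $i$ is uniform,
Lemma~\ref{lem:slice} gives
\[
\E[\Phi_s(A-i+j)-\Phi_s(A)]=\frac sk\,\E[V_s(A;i,j)-\Phi_s(A)].
\]
The left side is the average of $N$ consecutive increments of a sequence in
$[0,1]$. Its absolute value is therefore at most $1/N$.
\end{proof}

\paragraph{Offsets.}
The insertion marginal of $j$ at size $s$ is $V_s(A;i,j)-\Phi_{s-1}(A-i)$. Its
second term involves the size $s-1$, which may be forbidden. The next definition
states what we need from a substitute.

\begin{definition}
Numbers $b_l(i)$, for $1\le l\le m$ and $i\in A$, are \emph{admissible offsets}
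at $A$ if
\[
b_l(i)\le\Phi_{s_l-1}(A-i)
\quad\text{and}\quad
\sum_{i\in A}\bigl(\Phi_{s_l}(A)-b_l(i)\bigr)
\le\frac{\Phi_{s_l}(A)-\Phi_{s_{l-1}}(A)}{\delta_l}.
\]
\end{definition}

\begin{lemma}\label{lem:offsets}
The offsets $b_l(i)=\Phi_{s_l-1}(A-i)$ are admissible. If $k$ is not isolated,
so are the interpolated offsets
\begin{equation}\label{eq:interp}
b_l(i)=\Bigl(1-\frac1{d_l}\Bigr)\Phi_{s_l}(A-i)
+\frac1{d_l}\Phi_{s_{l-1}}(A-i),
\end{equation}
where the first term is omitted when $d_l=1$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:slice} throughout. For the first choice, the sum in the
definition equals $k(\Phi_{s_l}(A)-\Phi_{s_l-1}(A))$. By concavity, this last
increment is at most the average of the last $d_l$ increments, as required.

Formula \eqref{eq:interp} is well defined because $s_l\le k-1$ whenever
$d_l\ge2$. Since $s_l-1=(1-1/d_l)s_l+s_{l-1}/d_l$, concavity gives the first
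condition. Averaging \eqref{eq:interp} over $i$ gives the second with equality.
\end{proof}

Define $c_l=\prod_{p=l}^m(1+\delta_p)^{-1}$ and $c_{m+1}=1$. Then
$\delta_lc_l=c_{l+1}-c_l$, and these numbers sum to $1-c_1=\alpha$. Hence
\[
\omega_l=\delta_lc_l/\alpha\qquad(1\le l\le m)
\]
is a probability distribution. A bar denotes an average under it:
$\overline V=\sum_l\omega_lV_{s_l}$, $\overline\Phi=\sum_l\omega_l\Phi_{s_l}$ and
$\overline b=\sum_l\omega_lb_l$.

\begin{theorem}\label{thm:local}
Let $A,O\in\B$ and let $b$ be admissible offsets at $A$. For each $o\in O$, let
$\pi_o$ be any distribution on $\{i:(i,o)\in\cE(A)\}$. Then
\begin{equation}\label{eq:local}
\alpha f(O)-\Phi_{s_m}(A)\le\alpha\Bigl[
\sum_{o\in O}\sum_{i}\pi_o(i)\bigl(\overline V(A;i,o)-\overline b(i)\bigr)
-\sum_{i\in A}\bigl(\overline\Phi(A)-\overline b(i)\bigr)\Bigr].
\end{equation}
In particular, for every size list,
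\begin{equation}\label{eq:local-policy}
\alpha f(O)-\Phi_{s_m}(A)\le\alpha\sum_{i\in A}
\bigl(\overline V(A;i,h_{A,O}(i))-\overline\Phi(A)\bigr).
\end{equation}
\end{theorem}

\begin{proof}
Write $\varphi_l=\Phi_{s_l}(A)$, so that $\varphi_0=0$. Fix $l$ and let $X$ be a
uniform $s_l$-subset of $A$. Given $i\in A$, obtain $R$ from $X$ by removing $i$
if $i\in X$, and a uniform element otherwise. By symmetry, $R$ is a uniform
$(s_l-1)$-subset of $A-i$. As $R\subseteq X$, every $(i,o)\in\cE(A)$ satisfies
\[
V_{s_l}(A;i,o)-b_l(i)\ge\E f(o\mid R)\ge\E f(o\mid X).
\]
Moreover, $\sum_{o\in O}f(o\mid X)\ge f(O\cup X)-f(X)\ge f(O)-f(X)$. Together with
the second admissibility condition, this gives
\[
\sum_{o\in O}\sum_i\pi_o(i)\bigl(V_{s_l}(A;i,o)-b_l(i)\bigr)
-\sum_{i\in A}\bigl(\varphi_l-b_l(i)\bigr)
\ge f(O)-\varphi_l-\frac{\varphi_l-\varphi_{l-1}}{\delta_l}.
\]
Multiply by $\alpha\omega_l=\delta_lc_l$ and sum over $l$. The right side becomes
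\[
\alpha f(O)-\sum_{l=1}^m(c_{l+1}\varphi_l-c_l\varphi_{l-1})
=\alpha f(O)-\varphi_m,
\]
which proves \eqref{eq:local}. For \eqref{eq:local-policy}, use the first offsets
of Lemma~\ref{lem:offsets} and concentrate $\pi_o$ on $h_{A,O}^{-1}(o)$. Each
offset then appears once with each sign.
\end{proof}

\section{The Prescribed-Size Bandit Algorithms}\label{sec:alg}

Both learners in this section follow the same outline. In each round they
sample a triple $(A,i,j)$ from their current exchange rule. With probability
$1-\gamma$ they play a uniform $s_m$-subset of $A$ and use the loss estimate
$\widehat L_t=0$. With probability $\gamma$ they explore. They then take a
mirror-descent step with $\widehat L_t$. In the analysis of round $t$, the symbols
$V$, $\Phi$ and $b$ refer to $f_t$, and $\E_t$ denotes expectation given the
earlier rounds.

\subsection{A Policy Learner for Every Size List}

The first learner keeps a distribution $W_t$ on $\B$, so it needs exponential
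time. Its exchange rule picks $i\in A$ uniformly, draws $O'\sim W_t$, and sets
$j=h_{A,O'}(i)$. Let $p_t(j\mid A,i)$ be the resulting probability of $j$.

To explore, it draws $l\sim\omega$ and a uniform $(s_l-1)$-subset $R$ of $A-i$.
It plays $R+j$ and sets
\[
\widehat L_t(O)=
\frac{\1\{h_{A,O}(i)=j\}\,\bigl(1-f_t(R+j)\bigr)}{\gamma\,p_t(j\mid A,i)}
\qquad(O\in\B).
\]

\begin{theorem}\label{thm:policy}
For every matroid and size list, suitable $\gamma$ and $\eta$ give
\[
R_{\alpha(\Lambda)}(T)\le3k(n\ln n)^{1/3}T^{2/3}+1 .
\]
If $|\Lambda|=1$, the choice $\gamma=1$ gives
$R_{\alpha(\Lambda)}(T)\le\sqrt{2nk^3T\ln n}+2$.
\end{theorem}

\begin{proof}
Conditioning first on $(A,i)$, we have
\[
\E_t\widehat L_t(O)=1-\E_t\overline V(A;i,h_{A,O}(i)),\qquad
\E_t\ip{W_t}{\widehat L_t}=1-\E_t\overline V(A;i,j).
\]
Since $i$ is uniform, \eqref{eq:local-policy} and Lemma~\ref{lem:walk} yield
\[
\alpha f_t(O)-\E_t\Phi_{s_m}(A)
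\le\alpha k\,\E_t\bigl[\ip{W_t}{\widehat L_t}-\widehat L_t(O)\bigr]+\frac1T .
\]
On an exploration round,
$\sum_OW_t(O)\widehat L_t(O)^2\le1/(\gamma^2p_t(j\mid A,i))$. The expectation of
this sum is therefore at most $n/\gamma$. Lemma~\ref{lem:omd} with
$\eta=\sqrt{2\gamma k\ln n/(nT)}$ gives
\begin{equation}\label{eq:policy-sum}
\sum_{t=1}^T\bigl(\alpha f_t(O)-\E\Phi_{s_m}(A)\bigr)
\le\sqrt{2nk^3T\ln n/\gamma}+1 .
\end{equation}
The expected reward in round $t$ is at least $\E\Phi_{s_m}(A)-\gamma$. Take
$\gamma=(nk^3\ln n/T)^{1/3}$, so that the regret is at most
$(1+\sqrt2)\gamma T+1$. If this $\gamma$ exceeds one, the claimed bound exceeds
$T$ and is trivial.

If $m=1$ and $\gamma=1$, the expected reward in round $t$ is $\E V_{s_1}(A;i,j)$.
By Lemma~\ref{lem:walk} this is at least $\E\Phi_{s_1}(A)-1/T$, so the second
claim follows from \eqref{eq:policy-sum}.
\end{proof}

\subsection{Compression with Interpolated Offsets}

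Suppose now that $k$ is not isolated. The second learner keeps a point
$x_t\in P(\M)$ and uses the exchange rule $Q_A^{x_t}/k$ of
Lemma~\ref{lem:balanced}. An exploration round proceeds as follows.
\begin{enumerate}
\item Draw $l\sim\omega$ and toss a fair coin.
\item On heads, play $R+j$ for a uniform $(s_l-1)$-subset $R$ of $A-i$. Set
$z=2(1-f_t(R+j))$.
\item On tails, let $s=s_{l-1}$ with probability $1/d_l$ and $s=s_l$ otherwise.
Play a uniform $s$-subset $R'$ of $A-i$ and set $z=2f_t(R')$. If $s=0$, play any
permitted set instead and set $z=0$.
\item Set $\widehat L_{t,j}=kz/(\gamma x_{t,j})$, and set all other coordinates of
$\widehat L_t$ to zero.
\end{enumerate}
Every play is independent and has its size in $\Lambda$.

\begin{theorem}\label{thm:efficient}
If $k$ is not isolated, this learner is oracle-polynomial, and suitable $\gamma$
and $\eta$ give
\[
R_{\alpha(\Lambda)}(T)\le4(nk^2\ln n)^{1/3}T^{2/3}+1 .
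\]
\end{theorem}

\begin{proof}
A round needs at most $N$ balanced exchanges and one projection, which proves
the first claim. Fix a base $O$.

\paragraph{Step 1: linearize.}
Let $Q=Q_A^{x_t}$, let $b$ be the offsets \eqref{eq:interp}, and define
\[
g_u=\sum_{a\in A}\frac{Q(a,u)}{x_{t,u}}
\bigl(\overline V(A;a,u)-\overline b(a)\bigr)\qquad(u\in\U).
\]
The column sums of $Q$ show that $\pi_o(a)=Q(a,o)/x_{t,o}$ is a distribution. With
this choice, the double sum in \eqref{eq:local} equals $\ip{g}{\1_O}$. The row
sums give
\[
\ip{g}{x_t}=k\,\E_t[\overline V(A;i,j)\mid A]-\sum_{a\in A}\overline b(a).
\]
Hence the bracket in \eqref{eq:local} equals
$\ip{g}{\1_O-x_t}+k\,\E_t[\overline V(A;i,j)-\overline\Phi(A)\mid A]$. By
Lemma~\ref{lem:walk},
\begin{equation}\label{eq:lin}
\alpha f_t(O)-\E_t\Phi_{s_m}(A)\le\alpha\,\E_t\ip{g}{\1_O-x_t}+\frac1T .
\end{equation}

\paragraph{Step 2: compute the moments of the estimator.}
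Given $(A,i,j)$ on an exploration round, $z$ lies in $[0,2]$ and has mean
$1-\overline V(A;i,j)+\overline b(i)$. Thus $\E_t[\widehat L_t\mid A]=\1-g$. Both
$x_t$ and $\1_O$ have coordinate sum $k$, so
\[
\E_t\ip{g}{\1_O-x_t}=\E_t\ip{x_t-\1_O}{\widehat L_t}.
\]
The inserted element equals $u$ with probability $x_{t,u}/k$. Therefore
\[
\E_t\sum_ux_{t,u}\widehat L_{t,u}^2
\le\gamma\sum_u\frac{x_{t,u}}{k}\cdot\frac{4k^2}{\gamma^2x_{t,u}}
=\frac{4nk}{\gamma}.
\]

\paragraph{Step 3: sum over rounds.}
Sum \eqref{eq:lin}, apply Lemma~\ref{lem:omd} with
$\eta=\sqrt{\gamma\ln n/(2nT)}$, and charge $\gamma T$ for exploration. We obtain
\[
R_\alpha(T)\le2k\sqrt{2nT\ln n/\gamma}+\gamma T+1 .
\]
For $\gamma=(nk^2\ln n/T)^{1/3}$ this equals $(1+2\sqrt2)\gamma T+1$. As before,
the claim is trivial if $\gamma>1$.
\end{proof}

Theorems~\ref{thm:policy} and~\ref{thm:efficient} prove
Theorem~\ref{thm:main}(b).

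\section{Optimistic Exchanges for Base-Only Play}\label{sec:bases}

When $\Lambda=\{k\}$, no subset of $A-i$ can be played, so \eqref{eq:interp} is
unavailable. We first build a linear bound from the values of bases alone, and
then learn it in blocks of rounds.

\subsection{The Optimistic Linearization}

Fix $A\in\B$ and $x\in P(\M)$. For a table $v:\cE(A)\to[0,1]$ and offsets
$p\in[0,1]^A$, define
\[
g_j(v,p)=\max_{i:(i,j)\in\cE(A)}\bigl(v(i,j)-p_i\bigr),\qquad
C(v)=\min_{p\in[0,1]^A}\Bigl[\sum_{i\in A}p_i+\ip{x}{g(v,p)}\Bigr].
\]
The minimum is a linear program of polynomial size. Let $g(v)\in[-1,1]^\U$ be the
vector $g(v,p)$ at a minimizer. Since $\sum_jx_j=k$, we have
$|C(v)-C(v')|\le k\|v-v'\|_\infty$.

For a reward $f$, the analysis uses three quantities that the learner does not
observe:
\begin{gather*}
\Del(A)=\sum_{i\in A}f(i\mid A-i),\qquad
\Ins(A)=\sum_{i,j}Q_A^x(i,j)\,f(j\mid A-i),\\
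\Max(A)=\sum_jx_j\max_{i:(i,j)\in\cE(A)}f(j\mid A-i).
\end{gather*}
Put $\Gamma(A)=\min\{\Max(A),\,\Del(A)+\Ins(A)\}$.

\begin{lemma}\label{lem:optimism}
Let $v(i,j)=f(A-i+j)$. For every table $\widehat v$ and every base $O$,
\[
f(O)\le f(A)+\Gamma(A)+\ip{g(\widehat v)}{\1_O-x}+2k\|\widehat v-v\|_\infty .
\]
\end{lemma}

\begin{proof}
Write $h=h_{A,O}$. Monotonicity and submodularity give
\[
f(O)-f(A)\le\sum_{i\in A}f(h(i)\mid A-i)
=\sum_{i\in A}v(i,h(i))-\sum_{i\in A}f(A-i).
\]
If $p$ is the minimizer that defines $g(\widehat v)$, then
\[
\sum_{i\in A}\widehat v(i,h(i))\le\sum_{i\in A}p_i+\ip{g(\widehat v)}{\1_O}
=C(\widehat v)+\ip{g(\widehat v)}{\1_O-x}.
\]
Replacing $\widehat v$ by $v$ on the left and in $C$ costs at most
$2k\|\widehat v-v\|_\infty$ in total. It remains to show that
$C(v)-\sum_if(A-i)\le\Gamma(A)$.

The offsets $p_i=f(A-i)$ give the bound $\Max(A)$. For the offsets $p_i=f(A)$, we
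have $\sum_i(p_i-f(A-i))=\Del(A)$, and
$g_j(v,p)\le f(j\mid A)\le f(j\mid A-i)$ for every $i$. The column sums of $Q_A^x$
then give $\ip{x}{g(v,p)}\le\Ins(A)$.
\end{proof}

The next lemma bounds the cost of optimism. Small subsets of $A$ occur in its
proof, but they are never played.

\begin{lemma}\label{lem:cost}
If $A$ is the base of a triple sampled from the rule $Q_A^x/k$, then
\[
\E\,\Gamma(A)\le\frac43\,\E f(A)+\frac2T .
\]
\end{lemma}

\begin{proof}
For $1\le s\le k$, put
\[
I_s(A)=\sum_{i,j}Q_A^x(i,j)\bigl(V_s(A;i,j)-\Phi_{s-1}(A-i)\bigr).
\]
The row sums of $Q_A^x$ and Lemmas~\ref{lem:slice} and~\ref{lem:walk} give
\begin{equation}\label{eq:Is}
\Bigl|\E\bigl[I_s(A)-k\bigl(\Phi_s(A)-\Phi_{s-1}(A)\bigr)\bigr]\Bigr|\le\frac1T .
\end{equation}
Taking $s=k$ in \eqref{eq:Is}, and separately averaging it over $s$, we get
\begin{equation}\label{eq:two}
\E\Del(A)\le\E\Ins(A)+\frac1T,\qquad
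\frac1k\sum_{s=1}^k\E I_s(A)\le\E f(A)+\frac1T .
\end{equation}

Fix $A$ and $(i,j)\in\cE(A)$. Let $R$ be the set of elements that precede $i$ in
a uniformly random ordering of $A$. Its size is uniform on $\{0,\dots,k-1\}$, so
\[
\frac1k\sum_{s=1}^k\bigl(V_s(A;i,j)-\Phi_{s-1}(A-i)\bigr)=\E f(j\mid R).
\]
Let $i^*$ attain the maximum for $j$ in $\Max(A)$. We always have
$R\subseteq A-i$, and with probability at least $1/2$ we also have
$R\subseteq A-i^*$. Since $f(j\mid A-i^*)\ge f(j\mid A-i)$, it follows that
\[
\E f(j\mid R)\ge\tfrac12f(j\mid A-i^*)+\tfrac12f(j\mid A-i).
\]
Weighting by $Q_A^x(i,j)$ gives $\frac1k\sum_sI_s(A)\ge\frac12(\Max(A)+\Ins(A))$.

Finally, $\Gamma\le\frac23\Max+\frac13(\Del+\Ins)$. By \eqref{eq:two},
\[
\E\,\Gamma(A)\le\frac23\,\E[\Max(A)+\Ins(A)]+\frac1{3T}
\le\frac43\,\E f(A)+\frac5{3T}.\qedhere
\]
\end{proof}

\subsection{Regret Analysis}

The vector $g(v)$ is not linear in $v$, so we estimate the whole table before
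each update. Set
\[
\gamma=\Bigl(\frac{k^6n^2\ln n}{T}\Bigr)^{1/5},\qquad
B=\Bigl\lceil\frac{k^4n^2}{\gamma^3}\Bigr\rceil,\qquad
H=\Bigl\lfloor\frac TB\Bigr\rfloor,\qquad
\eta=\sqrt{\frac{\ln n}{2H}} .
\]
The learner divides time into $H$ blocks of length $B$, and plays any base in the
remaining rounds. In block $\tau$ it holds a point $x_\tau\in P(\M)$ and acts as
follows.
\begin{enumerate}
\item Sample a triple from the rule $Q_A^{x_\tau}/k$ and keep its base $A_\tau$.
\item In each round, independently, play $A_\tau$ with probability $1-\gamma$.
Otherwise explore a uniform $(i,j)\in\cE(A_\tau)$ by playing $A_\tau-i+j$.
\item At the end of the block, let $Z(i,j)$ be the total reward observed while
exploring $(i,j)$. Put
$\widehat v_\tau(i,j)=\min\{1,\,|\cE(A_\tau)|\,Z(i,j)/(\gamma B)\}$.
\item Compute $g(\widehat v_\tau)$ for $(A_\tau,x_\tau)$, and take a mirror-descent
step with the loss $\1-g(\widehat v_\tau)$.
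\end{enumerate}

\begin{theorem}\label{thm:bases}
This learner is oracle-polynomial, plays only bases, and satisfies
\[
R_{3/7}(T)\le7(k^6n^2\ln n)^{1/5}T^{4/5}+1 .
\]
\end{theorem}

\begin{proof}
The claimed bound is $7\gamma T+1$. If $\gamma\ge1/7$, any sequence of bases
achieves it, so assume $\gamma<1/7$. Then
\[
B\le\frac{2k^4n^2}{\gamma^3}=\frac{2\gamma^2T}{k^2\ln n}\le3\gamma T,
\]
and in particular $H\ge1$. Let $\bar f_\tau$ be the average of the rewards in
block $\tau$. It is itself a reward, and it does not depend on the learner's
randomness. Put $v_\tau(i,j)=\bar f_\tau(A_\tau-i+j)$.

\paragraph{Step 1: bound the estimation error.}
Condition on $A_\tau$ and on the earlier blocks. Before truncation, each entry of
$\widehat v_\tau$ is unbiased for the corresponding entry of $v_\tau$ and has
variance at most $|\cE(A_\tau)|/(\gamma B)$. Truncation does not increase the
error. Since $|\cE(A_\tau)|\le kn$,
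\[
\E\|\widehat v_\tau-v_\tau\|_\infty
\le\bigl(\E\|\widehat v_\tau-v_\tau\|_2^2\bigr)^{1/2}
\le\frac{kn}{\sqrt{\gamma B}}\le\frac\gamma k .
\]
Lemmas~\ref{lem:optimism} and~\ref{lem:cost} therefore give, for every base $O$,
\begin{equation}\label{eq:block}
\bar f_\tau(O)-\frac73\,\E\bar f_\tau(A_\tau)
\le\E\ip{g(\widehat v_\tau)}{\1_O-x_\tau}+2\gamma+\frac2T .
\end{equation}

\paragraph{Step 2: bound the linear regret.}
The losses have entries in $[0,2]$, so Lemma~\ref{lem:omd} gives
\[
B\sum_{\tau=1}^H\ip{g(\widehat v_\tau)}{\1_O-x_\tau}
\le B\Bigl(\frac{k\ln n}{\eta}+2\eta kH\Bigr)
\le2k\sqrt{2BT\ln n}\le4\gamma T .
\]

\paragraph{Step 3: account for the actual plays.}
Multiply \eqref{eq:block} by $3B/7$ and sum over the blocks. Exploration costs at
most $\gamma T$, and the rounds outside the blocks cost at most $B\le3\gamma T$.
Hence
\[
R_{3/7}(T)\le\frac37(6\gamma T+2)+4\gamma T\le7\gamma T+1 .\qedhere
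\]
\end{proof}

Since $\alpha(\{k\})=1/2$, Theorems~\ref{thm:policy} and~\ref{thm:bases} prove
Theorem~\ref{thm:main-bases}.

\end{document}
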